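# Algorithmic Decision-Making Safeguarded by Precedent: Which Human Knowledge Can Be Enforced Without Harm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts who supervise commercial algorithms seldom know where the optimal decision lies. More often they know how it varies: a higher cost calls for a higher price, and similar customers call for similar terms. We determine which knowledge can be imposed on a black-box algorithm, one exchangeable case at a time and without outcome data, at no risk of raising the expected loss. For an arbitrary closed class of plausible policies and any smooth unimodal loss with positive curvature at the optimum, this is possible if and only if the knowledge consists of bounds and pairwise comparisons of an explicit form that satisfy an exchange inequality. Whenever any procedure succeeds, so does a rule that ignores the loss: clip each recommendation to the interval left open by earlier decisions. If the loss is an unknown convex function of the error, the enforceable knowledge is exactly caps, floors and gaps. If it is only quasiconvex, the optimal inflation of the loss over $n$ decisions is exactly the harmonic number $H_n$. The rule's bounds often miss the optimum, yet it can remove half the loss of an arbitrarily accurate algorithm.

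## 1. Introduction

On Monday, a gas station pays \$3.10 per gallon and, on the advice of its pricing software, charges \$3.60. On Thursday the cost is \$3.25, nothing else has changed, and the software suggests \$3.55. The manager cannot name the best price for either day, but she knows that the two recommendations cannot both be right. Should she raise Thursday's price to \$3.60? If Monday's price was the mistake, she would be repeating it.

Chen, Hu and Li (2022), henceforth CHL, model human oversight as a guardrail: the analyst clips the recommendation to an interval. They show that an interval certain to contain the optimum never hurts, while one that may miss it helps only if the algorithm is poor enough. Fixed human knowledge therefore seems to have little to offer an accurate algorithm, and CHL locate its value in specific algorithmic failures. Their analyst, however, supplies numerical bounds for each case separately. Much expertise, including most structural results in operations management, relates one case to another.

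We let the analyst's knowledge be an arbitrary class of policies and ask: *Which knowledge can be enforced on every algorithm without harm, and how?* Cases arrive in exchangeable order and decisions are irrevocable. The analyst sees no outcomes and cannot query the algorithm on hypothetical cases.

Our main result, Theorem 2, answers both questions for scalar decisions and smooth losses. Enforceable knowledge must reduce to bounds on single decisions and on sums or differences of *two* decisions, in units set by the curvature of the loss. It must also satisfy a two-case exchange inequality. Together these conditions are sufficient. Moreover, if any procedure is harmless, then so is the *precedent rule*, which clips each recommendation to the values compatible with the decisions already taken. The interval guardrail, which CHL adopt as a description of practice, is thus without loss of generality.

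Two further results cover an analyst who does not know the loss. Under convex losses of the error, caps, floors and gaps are the only enforceable knowledge, even if all recommendations are seen in advance (Theorem 3). Under quasiconvex losses of the error, the precedent rule inflates the loss by at most $H_n=1+\frac12+\dots+\frac1n$, and no online procedure has a better guarantee (Theorem 4).

Three use cases show what the rule delivers.

- Under *cost pass-through*, the manager should raise Thursday's price, whatever the demand curve and the software. With uniformly distributed costs, she eventually collects exactly half the gain from optimally rearranging all of the software's prices.
- With *substitute products*, a correct price cap can multiply the loss by an arbitrary factor, whereas the precedent rule remains harmless.
- *Individual fairness* can be enforced exactly and online. This costs no accuracy if the optimal policy is fair, and at most twice its distance from fairness otherwise.

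## 2. Related Literature

Our work draws on three streams of research. The first studies when a human and an algorithm outperform the algorithm alone. Besides CHL, Donahue et al. (2022) and Peng et al. (2025) establish limits on rules that combine two opinions about the same case. Our analyst may have no opinion about any single case.

The second stream corrects a function that is available in full or can be queried. Isotonic regression reduces every convex loss of the error (Robertson et al. 1988), and monotone rearrangement has a similar property (Lorentz 1953, Chernozhukov et al. 2009). Hartline and Lucier (2010) make allocation algorithms monotone without losing welfare. Ailon, Chazelle, Comandur and Liu (2008) and Gergatsouli et al. (2020) restore monotonicity through additional queries; in the latter work, their number is necessarily exponential in the dimension. Mohri et al. (2025) characterize corrections that improve Bregman losses. The necessity part of our Theorem 3 is close to this stream. It parallels the description of contractive sets in $\ell_p$ by Davis and Enflo (1989) and uses a standard argument for $L^\natural$-convex sets (Murota 2003). Theorem 2 describes a different phenomenon. For squared loss, every closed convex set can be enforced offline by projection, and it is irrevocability that forces the pairwise structure.

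The third stream concerns consistency with past decisions. Reasoning from comparable precedents is modeled by Horty (2004), and Dutz et al. (2025) study strategic choice of precedents. Gupta and Kamble (2021) impose individual fairness (Dwork et al. 2012) across time and show that it can prevent learning. We ask instead whether consistency amplifies the errors of a given algorithm. The symmetry argument in Theorem 1 is inspired by the random-pivot analyses of Ailon, Charikar and Newman (2008) and Ailon and Mohri (2008). Random pivoting also yields a logarithmic factor in metric repair (Cohen-Addad et al. 2022). We are not aware of an earlier characterization of the knowledge that can be enforced online, or of the exact laws in Theorems 4 and 5.

## 3. An Analytical Framework for Safeguarding by Precedent

In period $t=1,\dots,n$, the analyst observes a covariate $W_t\in\mathcal W$ and takes a real decision. Decision $x$ at covariate $w$ incurs a loss $l(x,w)\ge0$, minimized at $x^*(w)$. Singletons and all maps below are assumed measurable.

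**Algorithmic decision.** The algorithm recommends $X_t$ in period $t$.

**Assumption 1.** The pairs $(W_t,X_t)$ are exchangeable.

This covers the setting of CHL, in which covariates are i.i.d. and the algorithm was trained beforehand. The algorithm may be randomized, misspecified or trained on contaminated data.

**Human knowledge.** The analyst knows that $x^*$ belongs to a nonempty class $\mathcal K$ of functions $\mathcal W\to\mathbb R$. We assume only that the sets
$$K(w_1,\dots,w_k)=\{(z(w_1),\dots,z(w_k)):z\in\mathcal K\}$$
are closed. A record $(w_1,x_1),\dots,(w_k,x_k)$ is *plausible* if $(x_1,\dots,x_k)\in K(w_1,\dots,w_k)$.

We call $\mathcal K$ *comparative* if it has two properties:

- A record is plausible whenever all its subrecords with at most two entries are.
- The decisions that plausibly extend a plausible record at any given covariate form an interval.

We call $\mathcal K$ a *gap system* if every $K(w_1,\dots,w_k)$ is the solution set of caps $x_i\le c$, floors $x_i\ge c$ and gaps $x_i-x_j\le c$, where the constant varies from rule to rule. Gap systems are comparative.

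**Example 1 (Three gap systems).**

(a) The knowledge in CHL is a separate closed interval for each $x^*(w)$.

(b) *Monotone knowledge* says that $x^*$ is nondecreasing in a partial order on $\mathcal W$. Every record that respects the order is plausible, as $z(w)=\max(\{\min_ix_i\}\cup\{x_i:w_i\le w\})$ shows.

(c) *Lipschitz knowledge* says that $|x^*(w)-x^*(w')|\le d(w,w')$ for a metric $d$. Every record that satisfies these inequalities is plausible, as $z(w)=\min_i\{x_i+d(w,w_i)\}$ shows.

**Safeguarded decision.** A *guardrail* is any procedure, possibly randomized, that maps the covariates and recommendations to decisions $\hat X_1,\dots,\hat X_n$ whose record is plausible. It is *online* if $\hat X_t$ depends only on $(W_s,X_s)_{s\le t}$ and its own randomization. It is *harmless* if
$$\mathbb E\sum_{t=1}^n l(\hat X_t,W_t)\le\mathbb E\sum_{t=1}^n l(X_t,W_t)\tag{1}$$
for every $x^*\in\mathcal K$ and every sequence satisfying Assumption 1. Each result below specifies how $l$ depends on $x^*$.

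### 3.1. The Precedent Rule

Let $\mathcal K$ be comparative. Write $I(w)=K(w)$ and $I(w\mid w',x')=\{x:(x,x')\in K(w,w')\}$. Let $\operatorname{clip}(x,I)$ be the point of the closed interval $I$ nearest to $x$. The precedent rule is
$$\hat X_t=\operatorname{clip}(X_t,J_{t-1}(W_t)),\qquad J_t(w)=I(w)\cap\bigcap_{s\le t}I(w\mid W_s,\hat X_s).\tag{2}$$
By induction, the record remains plausible and the intervals are nonempty. In Example 1(a), this is the guardrail of CHL. In Example 1(b), the floor is the highest decision taken at a lower covariate, and the cap is the lowest decision taken at a higher one.

For $x\in I(w)$ and $x'\in I(w')$, define the *exchange surplus*
$$\Delta(w,x;w',x')=l(x,w)+l(x',w')-l(y,w)-l(y',w'),$$
where $y=\operatorname{clip}(x,I(w\mid w',x'))$ and $y'=\operatorname{clip}(x',I(w'\mid w,x))$. It adds up what each of two cases gains by deferring to the other. Let $R_0=\mathbb E\,l(X_1,W_1)$ and $R_t=\mathbb E\,l(\hat X_t,W_t)$.

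**Theorem 1 (Benefit of precedent).** *Suppose Assumption 1 holds and $\mathcal K$ is comparative. Let $Y_t=\operatorname{clip}(X_{t+1},J_{t-1}(W_{t+1}))$.*

*(i) For $t\ge1$, if $R_t$ and $R_{t+1}$ are finite, then*
$$R_t-R_{t+1}=\tfrac12\,\mathbb E\,\Delta(W_t,\hat X_t;W_{t+1},Y_t).$$

*(ii) If $\Delta\ge0$ everywhere, then $R_1\ge R_2\ge\cdots$.*

*(iii) If $l(\cdot,w)$ is quasiconvex and $x^*\in\mathcal K$, or if $I(w)=\mathbb R$ for all $w$, then $R_0\ge R_1$.*

*Parts (i) and (ii) also hold for vector decisions if the knowledge about each component is comparative and clipping is componentwise.*

The difference $R_0-R_1$ is the benefit computed in Proposition 3 of CHL. Each precedent then adds half an expected exchange surplus. A bad precedent can spoil a good recommendation, but the good one was equally likely to come first and correct the bad one. The exchange inequality $\Delta\ge0$ makes this trade favorable, and it does not require the intervals in (2) to contain the optimum.

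### 3.2. The Knowledge That Can Be Enforced

We now allow arbitrary knowledge and arbitrary online guardrails, including ones tailored to the loss.

**Assumption 2.** The loss is $l(x,w)=\ell(x,x^*(w),w)$ for a known function $\ell$. For each $w$, $\ell(\cdot,\cdot,w)$ is twice continuously differentiable and

(i) $\ell(z,z,w)=0$, and $(x-z)\,\partial_x\ell(x,z,w)>0$ for $x\ne z$;

(ii) $\lambda(z,w):=\frac12\partial_x^2\ell(z,z,w)>0$.

The loss may be asymmetric, nonconvex and different at each covariate. Its curvature defines a scale for decisions,
$$s(x,w)=\int_0^x\sqrt{\lambda(u,w)}\,du .$$

**Theorem 2 (Characterization of harmless knowledge).** *Suppose Assumption 2 holds. For any class $\mathcal K$, the following are equivalent.*

*(i) A harmless online guardrail exists for infinitely many horizons $n$.*

*(ii) $\mathcal K$ is comparative, and the precedent rule is harmless for every horizon.*

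*(iii) Every $K(w_1,\dots,w_k)$ is the solution set of rules of the forms*
$$\pm s(x_i,w_i)\le c,\qquad \pm s(x_i,w_i)\pm s(x_j,w_j)\le c,\tag{3}$$
*and $\Delta\ge0$ for every $x^*\in\mathcal K$.*

Thus neither randomization nor knowledge of $\ell$ enlarges the knowledge that can be enforced. The proof also covers guardrails that are told the covariate distribution.

To see why pairs matter, suppose $k$ recommendations conflict although any $k-1$ of them are plausible. An online guardrail must override whichever arrives last. If only one is wrong, the override removes an error with probability $1/k$ and creates one otherwise. The odds are fair only when $k\le2$.

For the quadratic losses of prediction and of pricing under linear demand, the exchange inequality is automatic.

**Corollary 1 (Quadratic loss).** *Let $\ell(x,z,w)=\lambda(w)(x-z)^2$ with $\lambda(w)>0$. A harmless online guardrail exists for every horizon if and only if $\mathcal K$ is described by rules (3) with $s(x,w)=\sqrt{\lambda(w)}\,x$.*

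Outside this class, correct knowledge can be very costly.

**Example 2 (Knowing the functional form).** Let the $W_t$ be independent and uniform on $[-1,1]$, and let the loss be squared error. The analyst correctly believes that $x^*\equiv0$ is affine. The algorithm recommends $\epsilon\,\mathbb I(W_t>0)$. A guardrail that intervenes only when necessary accepts the first two recommendations, and these determine a line. If $W_1W_2<0$, its slope is $\epsilon/|W_1-W_2|$. Since $\int_0^1\int_0^1(u+v)^{-2}du\,dv=\infty$, the expected loss in period three is infinite for every $\epsilon>0$.

### 3.3. Unknown Loss Functions

Suppose next that $l(x,w)=\phi(x-x^*(w))$, where $\phi\ge0$ is unknown and $\phi(0)=0$. No smoothness is required, so absolute and quantile losses are included.

**Theorem 3 (Convex losses).** *If $\mathcal K$ is a gap system, the precedent rule satisfies $R_0\ge R_1\ge R_2\ge\cdots$ for every convex $\phi$ and every $x^*\in\mathcal K$. Conversely, suppose that for infinitely many horizons some guardrail, online or not, is harmless for all convex $\phi$. Then $\mathcal K$ is a gap system.*

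By Theorems 2 and 3, going beyond pairwise comparisons requires both advance sight of the recommendations and information about the loss.

CHL assume only quasiconvexity. The exchange inequality can then fail, but the damage is limited.

**Theorem 4 (Quasiconvex losses).** *If $\mathcal K$ is a gap system and $x^*\in\mathcal K$, then for every quasiconvex $\phi$ the precedent rule satisfies*
$$\mathbb E\sum_{t=1}^n l(\hat X_t,W_t)\le H_n\;\mathbb E\sum_{t=1}^n l(X_t,W_t).$$
*For monotone knowledge on $\mathcal W=\mathbb R$ and each $n$, no online guardrail has this guarantee with a factor smaller than $H_n$.*

The factor does not depend on the dimension of the covariate or on the number of rules.

## 4. Three Use Cases of the Precedent Rule

We now quantify the value of the rule (Section 4.1), apply it to interacting decisions (Section 4.2), and allow the knowledge to be wrong (Section 4.3).

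### 4.1. Pricing with Cost Pass-Through

Let $W$ be the unit cost and $D$ an unknown nonincreasing demand function. The loss relative to the best value of the profit $(x-w)D(x)$ has the form
$$l(x,w)=f(x)-w\,g(x)+h(w),\qquad g\text{ nondecreasing},\tag{4}$$
with $g=-D$. We take $f,g,h$ to be bounded on the relevant ranges. The profit need not be unimodal.

**Human knowledge.** The analyst knows only that the price should not fall when the cost rises.

**Benchmark.** Let $F$ be the distribution function of $W$ and $Q$ the quantile function of the recommendation. The policy $Q(F(W))$ assigns the algorithm's prices to costs in increasing order; call its expected loss $R^\uparrow$. By the rearrangement inequality, no policy with the same price distribution does better. Any guardrail that satisfies (1) for all losses (4) must preserve that distribution on average over the horizon, as $g=0$ and $\pm f$ show. So $R_0-R^\uparrow$ bounds its average gain, even with full access to the algorithm.

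**Theorem 5 (One-half law).** *Suppose the pairs $(W_t,X_t)$ are i.i.d., and $W$ is supported on an interval on which its density lies in $[\underline\rho,\overline\rho]$, with $\underline\rho>0$. For every algorithm and every loss (4), $R_t$ decreases to a limit $R_\infty$ with*
$$R_0-R_\infty\ge\frac{\underline\rho}{\underline\rho+\overline\rho}\,(R_0-R^\uparrow).$$
*If $W$ is uniform, then $R_\infty=\frac12(R_0+R^\uparrow)$.*

**Example 3 (Improving an accurate algorithm).** Let $W$ be uniform on $[0,1]$ and $l(x,w)=(x-w)^2$. Let $X_t=W_t\pm\sigma$ with independent fair signs and $\sigma<1/2$. Then $R_0=\sigma^2$, while
$$\sigma^2/2\le R_\infty\le\sigma^2/2+\sigma^3 .$$
In the long run, the interval in (2) misses the optimum with probability at least $1/2$.

As $\sigma\to0$, the algorithm becomes optimal, and a fixed piece of qualitative knowledge still removes half its loss. The negative result of CHL rests on the bounds not improving with the algorithm. Bounds drawn from precedent inherit the algorithm's accuracy.

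### 4.2. Pricing Substitute Products

Consider two products with demands $\alpha-\beta p_i+\gamma p_j$, where $\beta>\gamma>0$. Price errors $(e_1,e_2)$ cost $\beta(e_1^2+e_2^2)-2\gamma e_1e_2$ in revenue. If both errors equal one and the analyst caps the first price at its true optimum, the loss moves from $2(\beta-\gamma)$ to $\beta$. The ratio is unbounded as $\gamma\to\beta$. Correct bounds are therefore unsafe once decisions interact.

The comparative statics conditions of Topkis (1978), by contrast, do yield a harmless guardrail.

**Proposition 1.** *Let prices lie in a box in $\mathbb R^m$ and let $\mathcal W$ be partially ordered. Suppose the profit $\pi(p,w)$ is bounded, is supermodular in $p$, and has increasing differences in $(p,w)$. Apply the precedent rule for monotone knowledge to each price. Under Assumption 1, the expected profit equals that of the algorithm in period one and is nondecreasing thereafter.*

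The conditions hold for linear demand with arbitrary nonnegative cross-price effects, where $w$ is a bounded vector of competitors' prices. The analyst needs none of the coefficients.

### 4.3. Individual Fairness

CHL propose fairness-motivated guardrails as a direction for future work. Individual fairness is the Lipschitz condition of Example 1(c). It is a requirement rather than a belief, so $x^*$ may violate it. Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Proposition 2.** *Suppose Assumption 1 holds and $\mathcal K$ is a gap system. For any $x^*$, any $p\ge1$ and every $t$, the precedent rule satisfies*
$$\|\hat X_t-x^*(W_t)\|_p\le\|X_t-x^*(W_t)\|_p+2\inf_{z\in\mathcal K}\|z(W_t)-x^*(W_t)\|_p .$$

The fairness constraint holds with probability one for every pair of customers served. No retraining or additional query is needed, in any metric space.

## 5. Conclusion

We have characterized the human knowledge that can be enforced online, without harm, on an arbitrary algorithm. It consists of bounds and pairwise comparisons, and clipping to precedent enforces it whenever any procedure does. Such knowledge can remain valuable however accurate the algorithm becomes.

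Three limitations suggest further work. First, the guarantees hold in expectation and rely on exchangeability. They do not cover trending costs, and precedents should be cleared when the algorithm is retrained. Second, our necessary conditions concern scalar decisions; for vector decisions we prove only sufficiency. Third, an analyst who observes outcomes could overrule bad precedents, and it is open how much more knowledge she could then enforce.

---

# Online Appendix

## A. Proofs in Section 3

**Proof of Theorem 1.** We first note that if closed intervals $I$ and $J$ intersect, then
$$\operatorname{clip}(\operatorname{clip}(x,I),J)=\operatorname{clip}(x,I\cap J).\tag{5}$$
Let $y=\operatorname{clip}(x,I)$. If $y\in J$, both sides equal $y$. If $y>\max J$, then $\max J\in I$ and $x\ge y$, so both sides equal $\max J$. The case $y<\min J$ is symmetric.

By (2) and (5),
$$\hat X_{t+1}=\operatorname{clip}(Y_t,I(W_{t+1}\mid W_t,\hat X_t)).$$
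Swapping periods $t$ and $t+1$ preserves the law of the sequence and leaves $J_{t-1}$ unchanged. It interchanges $(W_t,\hat X_t)$ and $(W_{t+1},Y_t)$. Hence each of the first two losses in $\Delta(W_t,\hat X_t;W_{t+1},Y_t)$ has expectation $R_t$, and each of the last two has expectation $R_{t+1}$. This proves (i). It also proves (ii), without any finiteness condition, because losses are nonnegative. The argument applies to vectors since (5) holds componentwise.

For (iii), $\hat X_1$ lies between $X_1$ and $x^*(W_1)$ in the first case and equals $X_1$ in the second. ∎

**Proof of Theorem 2.** Each rule in (3) involves at most two decisions, and $s(\cdot,w)$ is continuous and strictly increasing. So (iii) implies that $\mathcal K$ is comparative, and Theorem 1 gives (ii). Clearly (ii) implies (i). We prove that (i) implies (iii).

A record with repeated covariates is plausible exactly when equal covariates receive equal decisions and the record without repetitions is plausible. These equalities are of the form (3), and $\Delta=0$ when $w=w'$. It therefore suffices to consider distinct $w_1,\dots,w_k$. Write $K=K(w_1,\dots,w_k)$, $\ell_i=\ell(\cdot,\cdot,w_i)$ and $s_i=s(\cdot,w_i)$. Fix a harmless online guardrail with horizon $n\ge k$.

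For $x\in\mathbb R^k$, *instance $x$* draws the $W_t$ independently and uniformly from $\{w_1,\dots,w_k\}$ and recommends $x_i$ at $w_i$. The guardrail's behavior in this instance does not depend on $x^*$. Inequality (1) must hold with any $z\in K$ as the vector of optimal decisions.

We use three estimates. They hold uniformly for $u$ in a compact set, with $z$ fixed and suitable $\kappa,\kappa'>0$:
$$\ell_i(y,u)=(1+o(1))\,(s_i(y)-s_i(u))^2\quad\text{as }|y-u|\to0,\tag{6}$$
$$\ell_i(y,u)\ge\kappa\min\{|y-u|,1\}^2\quad\text{for all }y,\tag{7}$$
$$\ell_i(y,z)\ge\ell_i(u,z)-\kappa'\min\{|y-u|,1\}\quad\text{for all }y.\tag{8}$$
Taylor's theorem gives (6). Then (7) follows because $\ell_i(y,u)$ increases as $y$ moves away from $u$. Estimate (8) follows from local Lipschitz continuity when $|y-u|\le1$, and from $\ell_i\ge0$ otherwise.

**Step one: betweenness.** Say that $r$ is *strictly between* $p$ and $q$ if $r_j$ lies strictly between $p_j$ and $q_j$ whenever these differ, and $r_j=p_j$ otherwise. We prove:

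(B) If $p,q\in K$ and $u$ lies strictly between $p_i$ and $q_i$, then some $r\in K$ strictly between $p$ and $q$ has $r_i=u$.

For $\eta>0$, let $G_j(y)=\ell_j(y,p_j)+\eta\,\ell_j(y,q_j)$. If $p_j=q_j$, its unique minimizer is $m_j=p_j$. Otherwise, the sign of $G_j'$ places every minimizer $m_j$ strictly between $p_j$ and $q_j$. Also $\ell_j(m_j,p_j)\le G_j(p_j)=\eta\,\ell_j(p_j,q_j)$, so $m_j\to p_j$ as $\eta\to0$, by (7). For small $\eta$, $G_j$ is strictly convex on a fixed neighborhood of $p_j$, so $m_j$ is unique.

In instance $m$, add (1) for the optimum $p$ to $\eta$ times (1) for the optimum $q$. The guardrail's expected total of $G$ is at most the algorithm's, which is the pointwise minimum. By uniqueness, the guardrail follows the algorithm almost surely. All $k$ covariates appear with positive probability, so $m\in K$. Thus $K$ contains points strictly between $p$ and $q$ that are arbitrarily close to $p$. We call this a small step from $p$ toward $q$.

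To obtain (B), suppose $p_i<u<q_i$. Take small steps $p'$ from $p$ toward $q$ and $q'$ from $q$ toward $p$, with $p_i'<u<q_i'$. Every point in the closed box spanned by $p'$ and $q'$ is strictly between $p$ and $q$. By compactness, there is a point $r\in K$ in this box that maximizes $r_i$ subject to $r_i\le u$. If $r_i<u$, a small step from $r$ toward $q'$ contradicts maximality. This proves (B).

In particular, every section of $K$ obtained by fixing all coordinates but one is a closed interval.

**Step two: an inequality for conflicts.** For $k\ge2$, call $x\notin K$ a *minimal conflict* if deleting any one entry leaves a plausible record. We claim that there are then random variables $V_1,\dots,V_k$ with $(V_i,x_{-i})\in K$ almost surely and
$$\sum_{i=1}^k\mathbb E\,\ell_i(V_i,z_i)\le\sum_{i=1}^k\ell_i(x_i,z_i)\qquad\text{for all }z\in K.\tag{9}$$

Consider a history of instance $x$ in which some $w_i$ has not appeared. It also occurs, with positive probability, in an instance $z\in K$ with $z_{-i}=x_{-i}$. If $z$ is the optimum, the algorithm in that instance has zero loss, so the guardrail must follow it. Being online, the guardrail therefore follows the algorithm in instance $x$ as long as some covariate has not appeared.

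Let $E_i$ be the event that all $k$ covariates appear and $w_i$ is the last to do so. Let $N_i$ be the number of appearances of $w_i$. On $E_i$, plausibility forces the decision $x_j$ at every appearance of $w_j\ne w_i$. It also forces a single decision $V$ at every appearance of $w_i$, with $(V,x_{-i})\in K$. So (1) reads
$$\sum_i\mathbb E\big[\mathbb I(E_i)\,N_i\,(\ell_i(V,z_i)-\ell_i(x_i,z_i))\big]\le0 .$$
By symmetry, $\nu=\mathbb E[\mathbb I(E_i)N_i]>0$ does not depend on $i$. Let $V_i$ have the law of $V$ under the probability measure with density $\mathbb I(E_i)N_i/\nu$. This gives (9).

**Step three: no minimal conflict has $k\ge3$.** Suppose $x$ is one. Let $y_i\ne x_i$ be the point nearest to $x_i$ in the interval $\{v:(v,x_{-i})\in K\}$, and let $d_i=\ell_i(y_i,x_i)>0$.

Move $x_1$ toward $y_1$ without reaching it. The vector stays outside $K$. It remains a minimal conflict: after deleting an entry $j\ne1$, both the original $x_1$ and $y_1$ give plausible records, and step one applies to those $k-1$ covariates.

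Along this move $d_1\to0$. If $i$ denotes an index minimizing $d_i$, then $|y_i-x_i|\to0$ by (7). By (6), we may stop at a point where $\ell_i(x_i,y_i)<2d_i$. Now (9) with $z=(y_i,x_{-i})$ gives
$$(k-1)d_i\le\sum_{j\ne i}d_j\le\sum_{j\ne i}\mathbb E\,\ell_j(V_j,x_j)\le\ell_i(x_i,y_i)<2d_i,$$
a contradiction. Hence every implausible record has an implausible subrecord with at most two entries. Together with step one, this shows that $\mathcal K$ is comparative.

**Step four: the exchange inequality.** If a pair is plausible, its surplus is zero. So let $k=2$ and let $x$ be a minimal conflict. Its two nearest repairs are $a=(y_1,x_2)$ and $b=(x_1,y_2)$. Reflecting an axis preserves Assumption 2, so we may assume $y_1<x_1$ and $y_2>x_2$.

Call a pair $(a,b)$ of points of $K$ a *link* if $a_1<b_1$, $a_2<b_2$, $a$ is the right endpoint of its horizontal section, and $b$ is the lower endpoint of its vertical section. The repairs above form a link. Conversely, for any link, $(b_1,a_2)$ is a minimal conflict with repairs $a$ and $b$.

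Links can be subdivided. Take $u\in(a_1,b_1)$. By (B), the vertical section at $u$ meets $(a_2,b_2)$. It does not contain $a_2$, so its lower endpoint $r=(u,v)$ has $a_2<v<b_2$. If $(u',v)\in K$ for some $u'>u$, then (B) applied to $a$ and $(u',v)$ gives a point of $K$ directly below $r$, which is impossible. Thus $(a,r)$ and $(r,b)$ are links. Symmetrically, a link can be split at any intermediate height. For every $\delta>0$, our link is therefore a finite chain of links whose widths and heights are at most $\delta$.

Consider one small link, again written $(a,b)$. Put $\alpha=s_1(b_1)-s_1(a_1)$ and $\beta=s_2(b_2)-s_2(a_2)$. For the conflict $(b_1,a_2)$, step two gives $V_1\le a_1$ and $V_2\ge b_2$. Hence $\ell_2(V_2,a_2)\ge\ell_2(b_2,a_2)$ and $\ell_1(V_1,b_1)\ge\ell_1(a_1,b_1)$. Applying (9) with $z=a$ and with $z=b$, and then (6), we get
$$0\le\mathbb E\,\ell_1(V_1,a_1)\le(1+\epsilon)\alpha^2-(1-\epsilon)\beta^2,$$
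$$0\le\mathbb E\,\ell_2(V_2,b_2)\le(1+\epsilon)\beta^2-(1-\epsilon)\alpha^2,$$
where $\epsilon\to0$ as $\delta\to0$, uniformly along the chain.

These bounds have two consequences. First, $\alpha/\beta\to1$ uniformly. Second, the two expectations sum to at most $2\epsilon(\alpha^2+\beta^2)$. By (7) and Jensen's inequality,
$$\mathbb E\min\{|V_1-a_1|,1\}+\mathbb E\min\{|V_2-b_2|,1\}\le C\sqrt\epsilon\,(\alpha+\beta).$$
Fix $z\in K$ and let $\Psi(p)=\ell_1(p_1,z_1)-\ell_2(p_2,z_2)$. By (8), (9) and the last display,
$$\ell_1(a_1,z_1)+\ell_2(b_2,z_2)-C'\sqrt\epsilon\,(\alpha+\beta)\le\ell_1(b_1,z_1)+\ell_2(a_2,z_2).$$
That is, $\Psi(b)-\Psi(a)\ge-C'\sqrt\epsilon\,(\alpha+\beta)$. The constants $C$ and $C'$ do not depend on $\delta$ or on the small link.

Sum along the chain. The totals of $\alpha$ and of $\beta$ do not depend on $\delta$. Letting $\delta\to0$, we find that the original link satisfies
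$$\Psi(b)\ge\Psi(a),\qquad s_1(a_1)-s_2(a_2)=s_1(b_1)-s_2(b_2).\tag{10}$$
The exchange surplus of $x$ is exactly $\Psi(b)-\Psi(a)$. Hence $\Delta\ge0$.

**Step five: the form of the rules.** Keep the conflict $x=(b_1,a_2)$, and let $c$ be the common value in (10). Then $x$ violates the rule $s_1(x_1)-s_2(x_2)\le c$. We show that every $p\in K$ satisfies it.

Suppose $p_1>a_1$. The vertical section at $p_1$ does not contain $a_2$. It cannot lie below $a_2$, since (B) applied to $p$ and $b$ would then give a point of $K$ at height $a_2$ to the right of $a$. So it lies above $a_2$, and its lower endpoint $b'$ forms a link with $a$. By (10) for that link,
$$s_1(p_1)-s_2(p_2)\le s_1(b_1')-s_2(b_2')=c.$$
The case $p_2<b_2$ is symmetric. In the remaining case, $p_1\le a_1$ and $p_2\ge b_2>a_2$, and the rule holds by monotonicity.

Undoing the reflections, every minimal conflict of two entries violates a valid rule of the form (3). A single implausible entry violates a valid bound, because $K(w)$ is a closed interval. By step three, these rules exclude every implausible record. ∎

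**Lemma A.1.** *Suppose $K(w,w')$ is the solution set of bounds and rules $\pm x\pm x'\le c$, that $x^*\in\mathcal K$, and that $l(x,w)=\phi(x-x^*(w))$. Then $\Delta\ge0$ at $(w,w')$ if $\phi$ is even and convex. If only bounds and gaps occur, convexity suffices.*

**Proof.** Let $x\in I(w)$ and $x'\in I(w')$ be jointly implausible. After a reflection, which is needed only for a sum rule, they violate the tightest rule of the form $x-x'\le c$ by some $v>0$.

They satisfy every rule $x+x'\le c'$. Otherwise $2x>c+c'$, which contradicts $x\in I(w)$. Likewise, $x'\in I(w')$ implies that they satisfy every rule $-x-x'\le c'$. The two clipped values are therefore $x-v$ and $x'+v$.

The errors $e=x-x^*(w)$ and $e'=x'-x^*(w')$ satisfy $e-e'\ge v$. So $e-v$ and $e'+v$ lie in $[e',e]$ and sum to $e+e'$. Convexity gives $\phi(e-v)+\phi(e'+v)\le\phi(e)+\phi(e')$. ∎

**Proof of Corollary 1.** In the variable $\sqrt{\lambda(w)}\,x$, the loss is the squared error. Lemma A.1 shows that the rules (3) imply $\Delta\ge0$. Now apply Theorem 2. ∎

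**Proof of Theorem 3.** The first claim follows from Lemma A.1 and Theorem 1.

For the converse, use the notation of the proof of Theorem 2, and write $\wedge$ and $\vee$ for componentwise minimum and maximum. Take $p,q\in K$ and $\tau\ge0$. The function
$$G_j(y)=|y-p_j|+2(y-q_j-\tau)^+$$
has the unique minimizer $m_j=\min\{p_j,q_j+\tau\}$. In instance $m$, add (1) for the loss $|e|$ and optimum $p$ to (1) for the loss $2(e-\tau)^+$ and optimum $q$. As in step one, the guardrail follows the algorithm almost surely; that argument does not need it to be online. Hence $p\wedge(q+\tau\mathbf 1)\in K$. Symmetrically, $p\vee(q-\tau\mathbf 1)\in K$.

Let $L=\{(r,p+r\mathbf 1):p\in K,\ r\in\mathbb R\}$, with coordinates indexed by $0,\dots,k$. This set is closed and invariant under adding a constant to all coordinates. By the preceding paragraph, it is also closed under $\wedge$ and $\vee$. Put $c_{ij}=\sup_{y\in L}(y_i-y_j)$.

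Suppose $x_0=0$ and $x_i-x_j\le c_{ij}$ for all $i,j$. For $\eta>0$, choose $y^{ij}\in L$ with $y^{ij}_i=x_i$ and $y^{ij}_j\le x_j+\eta$. Then $y=\bigvee_i\bigwedge_jy^{ij}$ belongs to $L$, and $x\le y\le x+\eta\mathbf 1$. Letting $\eta\to0$ gives $x\in L$. So $K$ is described by these inequalities. Those involving index $0$ are caps and floors, and the others are gaps. ∎

**Proof of Theorem 4.** We begin with the upper bound. By exchangeability, it suffices to treat $n$ fixed cases arriving in uniformly random order. Let $z_i=x^*(w_i)$, and let $x_i$ be the recommendation clipped to $I(w_i)$. This initial clipping increases no loss. Put $c_{ij}=\sup_{\zeta\in\mathcal K}(\zeta(w_i)-\zeta(w_j))$, so that $c_{ij}\le c_{ih}+c_{hj}$.

By (5), the rule can be run as follows. Each waiting case $j$ has a current value $u_j$, initially $x_j$. When case $q$ arrives, its current value becomes its decision $y_q$, and each waiting $u_j$ is clipped to $[y_q-c_{qj},\,y_q+c_{jq}]$. Say that a waiting case $j$ is *below* $i$ if $u_j+c_{ij}<u_i$. Let $N_i$ be the number of cases below $i$ when $i$ arrives.

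**Step one: charging.** Suppose $y_j>x_j$. Then $y_j$ is the maximum of $y_i-c_{ij}$ over earlier cases $i$. Take the earliest maximizer $i$. Just before $i$ arrives, $u_j<y_j$, so $j$ is below $i$.

Moreover, $y_i\le x_i$. Otherwise $y_i=y_h-c_{hi}$ for an earlier $h$, and $y_h-c_{hj}\ge y_j$ contradicts the choice of $i$. Since $z_i-z_j\le c_{ij}$, we obtain $y_j-z_j\le x_i-z_i$.

Charge such a case $j$ to $i$, and charge every case with $y_j\le x_j$ to itself. The function $\phi_+(e)=\phi(\max\{e,0\})$ is nondecreasing, so
$$\sum_j\phi_+(y_j-z_j)\le\sum_i(1+N_i)\,\phi_+(x_i-z_i).\tag{11}$$

**Step two: counting.** Suppose $q\ne i$ arrives, and $j$ is below $i$ under the updated values $u'$. If $j$ had been lowered, then $u_i'\le y_q+c_{iq}\le y_q+c_{jq}+c_{ij}=u_j'+c_{ij}$. If $i$ had been raised, then $u_j'\ge y_q-c_{qj}\ge y_q-c_{qi}-c_{ij}=u_i'-c_{ij}$. Both are impossible, so
$$u_j+c_{ij}\le u_j'+c_{ij}<u_i'\le\min\{u_i,\ u_q+c_{iq}\}.$$
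Thus the set of cases below $i$ can only shrink. Furthermore, if $q$ belongs to this set and has the $r$th smallest value of $u_q+c_{iq}$ in it, at most $r-1$ cases remain.

We claim that from any state in which $i$ is waiting with $N$ cases below it, $\mathbb E[1+N_i]\le H_{N+1}$. Use induction on the number of waiting cases. If the next arrival is neither $i$ nor below $i$, the bound follows from the induction hypothesis. Otherwise the arrival is uniform over $N+1$ possibilities, and the conditional expectation is at most
$$\frac{(N+1)+\sum_{r=1}^NH_r}{N+1}=H_{N+1}.$$
Hence $\mathbb E[1+N_i]\le H_n$. Take expectations in (11), and add the symmetric bound for $\phi_-(e)=\phi(\min\{e,0\})$. Since $\phi=\phi_++\phi_-$, the upper bound follows.

**Step three: the lower bound.** Consider any online guardrail with a finite factor. Let the $W_t$ be i.i.d., equal to $0$ with probability $\epsilon$ and otherwise uniform on $\{1,\dots,M\}$. Let $x^*(w)=w$ and $\phi(e)=\mathbb I(e>0)$. The algorithm recommends $M+1$ at $0$ and $w$ at $w\ge1$. Its expected total loss is $n\epsilon$.

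Suppose $0$ first appears in period $t$. Let $\mu$ be the smallest earlier covariate, with $\mu=M+1$ if $t=1$. The same history has positive probability under the algorithm that recommends the maximum of $\mu$ and the original recommendation. That algorithm has zero loss when $x^*\equiv\mu$ and the loss is $\mathbb I(e<0)$. A finite factor therefore forces $\hat X_t\ge\mu$. By plausibility, all later decisions are at least $\mu$. So a unit loss is incurred in period $t$ and at every later covariate smaller than $\mu$.

Condition on exactly one zero and $n-1$ distinct positive covariates. The $r$th smallest positive covariate is less than $\mu$ exactly when the zero precedes the $r$ smallest. This has probability $1/(r+1)$, so the conditional expected loss is at least $H_n$. The conditioning event has probability tending to $n\epsilon(1-\epsilon)^{n-1}$ as $M\to\infty$. Letting $\epsilon\to0$ shows that the factor is at least $H_n$. ∎

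## B. Proofs in Section 4

**Proof of Theorem 5.** Under monotone knowledge, two conflicting decisions $x>x'$ at $w\le w'$ are clipped to each other. So
$$\Delta=(w'-w)(g(x)-g(x'))\ge0,$$
and $R_0=R_1\ge R_2\ge\cdots$. Theorem 1(i), applied to the loss $f$ plus a constant, shows that $\mathbb Ef(\hat X_t)=\mathbb Ef(X_1)$. The same holds for the benchmark. Only the term $\mathbb E[W_t\,g(\hat X_t)]$ matters.

Up to an additive constant, $g(x)=\int\mathbb I(g(x)>y)\,dy$ over a bounded range of $y$. A nondecreasing map commutes with minima and maxima. Hence $\mathbb I(g(\hat X_t)>y)$ is the output of the precedent rule for the recommendations $\mathbb I(g(X_t)>y)$. By bounded convergence, it suffices to treat recommendations in $\{0,1\}$ with $g(x)=x$.

The variables $U_t=F(W_t)$ are uniform on $[0,1]$. Let $q_t(u)$ be the probability that $\hat X_{t+1}=1$, given the first $t$ periods and $U_{t+1}=u$. By (5), a new precedent $(u,1)$ sets $q$ to one on the right of $u$. A new precedent $(v,0)$ sets $q$ to zero on the left of $v$. These occur with densities $q_t(u)$ and $1-q_t(v)$. So for every bounded $\chi$, with $\mathbb E_t$ denoting conditional expectation,
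$$\mathbb E_t\int\chi\,(q_{t+1}-q_t)=\iint_{u<v}q_t(u)(1-q_t(v))\,(\chi(v)-\chi(u))\,du\,dv.\tag{12}$$

Put $m_t=\int q_t$ and $M_t=\int u\,q_t(u)\,du$. By (12), $m_t$ is a martingale. Its squared increment satisfies
$$\begin{aligned}\mathbb E_t(m_{t+1}-m_t)^2&=\int q_t(u)\Big(\int_u^1(1-q_t)\Big)^2du+\int(1-q_t(v))\Big(\int_0^vq_t\Big)^2dv\\&=2\iiint_{u<r<v}q_t(u)\,\big[(1-q_t(r))+q_t(r)\big]\,(1-q_t(v))\,du\,dr\,dv\\&=2\,\mathbb E_t(M_{t+1}-M_t),\end{aligned}$$
where the last equality is (12) with $\chi(u)=u$. Hence $M_t-m_t^2/2$ is a bounded martingale.

The function $q_t$ is zero to the left of the rightmost precedent with decision $0$, and one to the right of the leftmost precedent with decision $1$. The intervals between these two points are nested and have no $U_s$, $s\le t$, in their interiors. They therefore shrink to a point almost surely. So $q_t\to q_\infty=\mathbb I(u>1-m_\infty)$ almost everywhere, and $M_\infty=m_\infty-m_\infty^2/2$.

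The benchmark is $q^\uparrow=\mathbb I(u>1-m_0)$, with $M^\uparrow=m_0-m_0^2/2$. Writing $\theta=\operatorname{Var}(m_\infty)/2$, the two martingales give
$$\mathbb EM_\infty-M_0=\theta=M^\uparrow-\mathbb EM_\infty.\tag{13}$$

Define $A(r)=\int_r^1(\mathbb Eq_\infty-q_0)$ and $B(r)=\int_r^1(q^\uparrow-\mathbb Eq_\infty)$. Equation (12) with $\chi(u)=\mathbb I(u>r)$ gives $A\ge0$. Jensen's inequality gives
$$B(r)=\min\{m_0,1-r\}-\mathbb E\min\{m_\infty,1-r\}\ge0.$$
Both functions vanish at $0$ and $1$, and both have integral $\theta$ by (13).

The function $\psi=F^{-1}$ is Lipschitz, with $1/\overline\rho\le\psi'\le1/\underline\rho$ almost everywhere. Integration by parts yields
$$R_0-R_\infty=\int\psi'A\ge\theta/\overline\rho,\qquad R_\infty-R^\uparrow=\int\psi'B\le\theta/\underline\rho .$$
These imply the stated bound. For uniform $W$, $\psi'$ is constant and the two differences are equal. ∎

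**Proof of Example 3.** The distribution function of $X_t$ equals $x$ on $[\sigma,1-\sigma]$. So $Q(w)=w$ there, and $|Q(w)-w|\le\sigma$ elsewhere. Thus $0\le R^\uparrow\le2\sigma^3$, and Theorem 5 gives the bounds on $R_\infty$.

Theorem 3 with $\phi(e)=(|e|-\sigma)^+$ shows that $|\hat X_t-W_t|\le\sigma$ almost surely. For $t\ge2$, $W_t$ falls between two adjacent earlier covariates except with probability $2/t$. The widths of the corresponding intervals sum to at most $1+2\sigma$, and the largest spacing between covariates tends to zero. So the width of $J_{t-1}(W_t)$ tends to zero in probability.

The event that this interval contains the optimum therefore contributes $o(1)$ to $R_t$. It follows that
$$\sigma^2/2\le R_\infty\le\sigma^2\liminf_t\mathbb P\big(x^*(W_t)\notin J_{t-1}(W_t)\big).\qquad\blacksquare$$

**Proof of Proposition 1.** If $w$ and $w'$ are incomparable, no clipping occurs. If $w=w'$, the two price vectors are swapped. In both cases $\Delta=0$. If $w<w'$, the clipped vectors are $p\wedge p'$ at $w$ and $p\vee p'$ at $w'$. Increasing differences and supermodularity give, in turn,
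$$\pi(p\vee p',w')-\pi(p',w')\ge\pi(p\vee p',w)-\pi(p',w)\ge\pi(p,w)-\pi(p\wedge p',w).$$
So $\Delta\ge0$, and the vector form of Theorem 1 applies. Finally, $\hat X_1=X_1$. ∎

**Proof of Proposition 2.** Fix $z\in\mathcal K$. Theorem 3, applied with optimum $z$ and $\phi(e)=|e|^p$, gives $\|\hat X_t-z(W_t)\|_p\le\|X_t-z(W_t)\|_p$. Two uses of the triangle inequality give
$$\|\hat X_t-x^*(W_t)\|_p\le\|X_t-x^*(W_t)\|_p+2\|z(W_t)-x^*(W_t)\|_p .$$
Take the infimum over $z$. ∎
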